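# Inverse Stability of the Kernel for Multi-Parameter Persistent Homology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corbet, Fugacci, Kerber, Landi and Wang obtain a stable kernel for multi-parameter persistence by integrating the scale-space kernel over straight lines. We determine how far their stability bound can be reversed. For filtrations of size $n$, clipped to the bounding box and at matching distance at least $\delta$, where $\delta\le 1/n$, the smallest possible kernel distance is $\delta^{\Theta(n)}$ for one parameter, $\delta^{\Theta(\sqrt n)}$ for two parameters, and $\delta^{\Theta(d)}$ for $d\ge3$ parameters. The two-parameter obstruction is a pair of bi-filtrations whose diagrams have the same moments up to degree $\Omega(\sqrt n)$ on every line. A third parameter removes the dependence of the exponent on $n$.

## 1 Introduction

Persistent homology describes a filtered data set by its persistence diagram, and feature maps such as the scale-space map [13] make this description available to kernel methods. Data filtered by several parameters has no single diagram, but it has one along every line of positive direction, called a *slice*. The *matching distance* $d_{match}$ records the largest weighted discrepancy between the diagrams of two data sets on a slice.

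Corbet et al. [7] assemble the feature maps of all slices into one feature map $\Phi$. For inputs of size $n$, the induced distance satisfies $d_\Phi=O(n\cdot d_{match})$. They show that the factor $n$ is forced by additivity, and they approximate the kernel to absolute error $\epsilon$ in time polynomial in $n$ and $1/\epsilon$. To tell two inputs apart with this algorithm, one has to know how small $\epsilon$ must be. This leads to the question: *how close can two feature vectors be if the inputs are far apart in matching distance?*

Gaussian smoothing hides fine differences between diagrams. However, $\Phi$ smooths only along each slice, and not from one slice to the next. What is hidden on a slice might therefore be recovered by moving the slice. We show that the extent to which this succeeds depends sharply on the number of parameters.

**Our contribution.** We consider filtrations with $d$ parameters whose homology is confined to the bounding box of the kernel. Any filtration can be clipped to this form. Let $\omega_d(n,\delta)$ be the infimum of $d_\Phi$ over pairs of size at most $n$ and matching distance at least $\delta$. For large $n$ and all $\delta\le1/n$, we prove
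$$\omega_1(n,\delta)=\delta^{\Theta(n)},\qquad \omega_2(n,\delta)=\delta^{\Theta(\sqrt n)},\qquad \omega_d(n,\delta)=\delta^{\Theta(d)}\quad(d\ge3).$$
Thus, separating bi-filtrations at distance $1/n$ by their kernel values takes $\Theta(\sqrt n\log n)$ bits of precision in the worst case. With three parameters, $O(\log n)$ bits suffice.

The upper bound on $\omega_2$ comes from an explicit pair of bi-filtrations that smooth additive statistics fail to separate on all slices simultaneously. Hence, no other bounded weight on the slices can improve the exponent. The lower bounds come from the kinks that the feature map develops when a slice passes a critical point. They need no genericity or separation assumption on the input. We also show that confinement is necessary: without it, the exponent is $\Omega(n)$ for every $d$.

**Related work.** Carrière and Bauer [4] show that stable feature maps on diagrams admit no bi-Lipschitz bound that is uniform over all diagrams. Lower bounds depending on the number of points are known for the sliced Wasserstein distance [5], for landmark embeddings of diagrams and modules [12, 10], and for sums of hat functions of all radii [2]. Majhi et al. [11] stack hat functions over finitely many slices and obtain a lower bound for pairs satisfying a coherence condition. These constructions use non-smooth coordinates, and several have better inverse bounds than $\Phi$. We know of no earlier quantitative inverse bound for the kernel of [7], or of a dependence on $d$ like the one above.

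Our case $d=1$ is essentially the identifiability theory of Gaussian mixtures [8, 14], and we include it for comparison. We borrow moment matching and polynomial interpolation from that theory. The new cases are $d\ge2$. There we use the signed barcodes of Botnan, Oppermann and Oudot [3], and the observation behind RIVET [9] that the combinatorics of a slice changes only when it passes a grid point.

## 2 Preliminaries

**Multi-filtrations.** For points of $\mathbb R^d$, the relations $\le$ and $<$ are meant in every coordinate. A *$d$-filtration* $\mathcal X$ is an increasing family of subcomplexes $\mathcal X(p)$, $p\in\mathbb R^d$, of a finite simplicial complex. Every simplex has a finite non-empty set of *critical points*, and lies in $\mathcal X(p)$ exactly if one of them is $\le p$. The *size* is the total number of critical points. We use reduced homology over a field, in a fixed degree $m\ge0$. For $p\le q$, we write $\rho_{\mathcal X}(p,q)$ for the rank of the map induced by $\mathcal X(p)\subseteq\mathcal X(q)$.

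The bounding box is $R=[0,1]^d$. We call $\mathcal X$ *confined* if its critical points lie in $R$ and its homology vanishes outside $[0,1)^d$. To *clip* an arbitrary filtration, move each critical point to the nearest point of $R$, and cone off the complex at all $p\ge0$ with $\max_i p_i\ge1$. The result is confined, has size $O(dn)$, and is unchanged on $[0,1)^d$.

**Slices.** A slice $\ell$ is a line with unit direction $a>0$, parameterized by arc length. Its weight is $\hat\ell=\min_i a_i$. We write $\tau_i(z)$ for the parameter at which its $i$-th coordinate equals $z$. The restriction $\mathcal X_\ell$ has a diagram $D(\mathcal X_\ell)$ with at most $n$ points, or *bars*. With $d_B$ the bottleneck distance,
$$d_{match}(\mathcal X,\mathcal Y)=\sup_\ell\ \hat\ell\cdot d_B(\mathcal X_\ell,\mathcal Y_\ell).$$
The stability theorem [6] says that moving the critical values of a one-parameter filtration by at most $h$ moves its diagram by at most $h$ in $d_B$.

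For a pair $\mathcal X,\mathcal Y$ and a function $K:\mathbb R^2\to\mathbb R$, we set
$$\langle K\rangle_\ell:=\sum_{(s,s')\in D(\mathcal X_\ell)}K(s,s')-\sum_{(s,s')\in D(\mathcal Y_\ell)}K(s,s').$$
All bars in this paper are finite.

**The feature map.** Fix $t>0$. Let $G_x(s)=\exp(-(s-x)^2/4t)$ and $(f\wedge g)(s,s')=f(s)g(s')-f(s')g(s)$. For $p<q$ in $R$, let $\ell$ be the slice through $p$ and $q$, and let $x,y$ be their parameters. The feature map of [7], built on the scale-space map, is
$$\Phi_{\mathcal X}(p,q)=\frac{\hat\ell}{4\pi t}\sum_{(s,s')\in D(\mathcal X_\ell)}(G_x\wedge G_y)(s,s').$$
It does not depend on the origin of the parameterization. We set $d_\Phi(\mathcal X,\mathcal Y)=\|\Phi_{\mathcal X}-\Phi_{\mathcal Y}\|_{L^2}$. In the proofs, constant factors hidden by $O$ and $\Omega$ may depend on $d$, $t$ and $m$.

**Signed barcodes.** Let $\mathcal X,\mathcal Y$ be confined and of size at most $n$, and put $\rho=\rho_{\mathcal X}-\rho_{\mathcal Y}$. Let $\Gamma$ consist of $0$, $1$ and all coordinates of their critical points, so that $N:=|\Gamma|\le2dn+2$. The elements of $\Gamma^d$ are *grid points*. For grid points $u<v$ and sufficiently small $h>0$, put
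$$\mu(u,v)=\sum_{\varepsilon,\varepsilon'\in\{\pm1\}^d}\Big(\prod_i\varepsilon_i\varepsilon_i'\Big)\,\rho(u+h\varepsilon,\,v-h\varepsilon').\tag{1}$$
This is an integer of absolute value $O(n)$. By confinement, the sums telescope to
$$\rho(p,q)=\sum_{u\le p,\ v>q}\mu(u,v)\qquad(p\le q).\tag{2}$$
This is the rectangle decomposition of [3]. A diagram depends linearly on its rank function. Hence, $D(\mathcal X_\ell)-D(\mathcal Y_\ell)$ is the sum of the non-empty bars $\ell\cap[u,v)$ with multiplicities $\mu(u,v)$.

## 3 Limits of separation

**Theorem 1.** *Let $E_1(n)=n$, $E_2(n)=\sqrt n$, and $E_d(n)=d$ for $d\ge3$. There are $c=c(m)>0$, an absolute constant $C$, and $n_0=n_0(d,t,m)$ such that, for $n\ge n_0$ and $0<\delta\le1/n$,*
$$\delta^{\,C E_d(n)}\le\omega_d(n,\delta)\le\delta^{\,c E_d(n)}.$$

We prove the upper bounds in this section and the lower bounds in Section 4.

**Building blocks.** Our examples are lists of boxes $[u,v)$ with signs. The positive boxes make up $\mathcal X$ and the negative ones make up $\mathcal Y$. To realize a list, take one $(m+1)$-simplex per box, all sharing a single vertex with critical point $0$. The other proper faces of the simplex enter at $u$. The simplex itself enters at the $d$ points obtained from $u$ by replacing one coordinate $u_i$ with $v_i$. The bars on a slice are then its intersections with the boxes.

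Let $k$ be a positive multiple of $4$ with $k\delta\le1/100$, and take the Chebyshev points
$$\alpha_j=k\delta\cos(j\pi/k),\qquad 0\le j<2k.$$
Exactly two of them are zero, both with even index. All others have absolute value at least $k\delta\sin(\pi/k)\ge2\delta$. Summing roots of unity shows that $\sum_j(-1)^jP(\alpha_j)=0$ for every polynomial $P$ of degree less than $k$. Taylor's theorem and $k^k/k!\le3^k$ therefore give, for $b>0$,
$$\Big|\sum_j(-1)^jf(s+\alpha_j/b)\Big|\le2k\,(3\delta/b)^k\,\|f^{(k)}\|_\infty.\tag{3}$$
Cauchy's estimate on a disc of radius $\sqrt k$ gives $\|G_x^{(k)}\|_\infty\le O(\sqrt k)^k$.

**Theorem 2.** *For $k$ and $\delta$ as above, there are confined bi-filtrations $\mathcal X,\mathcal Y$ of size $O(k^2)$ with $d_{match}(\mathcal X,\mathcal Y)\ge2\delta$ such that, for every slice $\ell$ and every $K\in C^k(\mathbb R^2)$,*
$$|\langle K\rangle_\ell|\le16k^2(5\delta)^k\max\{\|\partial_1^kK\|_\infty,\|\partial_2^kK\|_\infty\}.$$

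*Proof.* For $0\le i,j<2k$ and $\beta,\beta'\in\{0,1\}$, take the square $[u,v)$ with sign $(-1)^{i+j+\beta+\beta'}$, where
$$u=(0.2+\alpha_i)(1,1)-0.1\,(\beta',\beta),\qquad v=(0.8+\alpha_j)(1,1)+0.1\,(\beta,\beta').$$
On the diagonal slice, the bar $\sqrt2\,(0.2,0.8)$ occurs four times in $\mathcal X$ and eight times in $\mathcal Y$. Its distance to every other bar, and to the diagonal of the diagram, is at least $2\sqrt2\,\delta$. Hence, $d_{match}\ge2\delta$.

Now fix any slice. Assign to each square the pair
$$s=\max\{\tau_1(u_1),\tau_2(u_2)\},\qquad s'=\min\{\tau_1(v_1),\tau_2(v_2)\}.$$
This is its bar if $s<s'$. Otherwise, exactly one of $\tau_2(u_2)\ge\tau_1(v_1)$ and $\tau_1(u_1)\ge\tau_2(v_2)$ holds. In the first case, $(s,s')=(\tau_2(u_2),\tau_1(v_1))$. Neither this pair nor the condition depends on $\beta'$, so changing $\beta'$ cancels the term $K(s,s')$. In the second case, changing $\beta$ cancels it. Thus, $\langle K\rangle_\ell$ is the signed sum of $K(s,s')$ over *all* squares, including those that $\ell$ misses.

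By symmetry, assume $a_1\ge a_2$, so that $a_1\ge1/\sqrt2$. Fix $\beta$ and $\beta'$. All corners $u$ and $v$ then lie on one line of slope one, with every $u$ below every $v$. The function $\tau_2(z_1,z_2)-\tau_1(z_1,z_2):=\tau_2(z_2)-\tau_1(z_1)$ is non-decreasing along this line. So it is non-positive at every $u$, or it is positive at every $v$.

In the first case, $s=\tau_1(u_1)$ is a constant plus $\alpha_i/a_1$. Since $s'$ does not depend on $i$, we apply (3) to the sum over $i$. In the second case, $s'=\tau_1(v_1)$, and we apply (3) to the sum over $j$. Summing over the $2k$ values of the other index and the four choices of $\beta,\beta'$ gives the claim. ∎

In particular, the polynomial coordinates of [1] of degree less than $k$ agree exactly on every slice of this pair.

**The upper bounds of Theorem 1.** For $d=2$, apply Theorem 2 with $k=\Theta(\sqrt n)$ and $K=G_x\wedge G_y$. Since $k\le1/\delta$, we get
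$$d_\Phi\le O(k^2)\cdot O(\sqrt k\,\delta)^k\le\delta^{k/3}.$$
For $d=1$, take the intervals $[0.2,0.8+\alpha_j)$ with signs $(-1)^j$, where $k$ is a small constant times $n$. Their bottleneck distance is at least $2\delta$, and (3) gives the same bound.

For $d\ge3$, compare a cube of side $2\delta$, centered at the center $z$ of $R$, with the empty list. The diagonal slice gives $d_{match}\ge\delta$. Suppose that the line through $p$ and $q$ meets the cube and, say, $\|q-z\|\le\|p-z\|$. Then $q$ lies within $O(\delta)$ of the line through $p$ and $z$. So $\Phi$ is bounded and supported on a set of volume $O(\delta^{d-1})$, which gives $d_\Phi\le\delta^{d/4}$.

**The role of confinement.** It is not enough that the critical points lie in $R$ and that all bars are finite.

**Theorem 3.** *For $d\ge2$, large $n$ and $\delta\le n^{-2}$, there are $d$-filtrations of size at most $n$, with critical points in $R$ and only finite bars, such that $d_{match}\ge\delta$ and $d_\Phi\le\delta^{\Omega(n)}$.*

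*Proof.* Let $k=\Theta(n)$. Take the boxes $[0.1\beta,\,0.8+\alpha_j)\times[0,\infty)^{d-1}$ for $\beta\in\{1,2\}$, with signs $(-1)^{j+\beta}$, omitting critical points at infinity. The diagonal slice gives $d_{match}\ge2\delta$.

If a slice has $\max_{i\ge2}\tau_i(0)\ge\tau_1(0.2)$, its bars do not depend on $\beta$ and cancel. Otherwise, it meets all boxes, the births do not depend on $j$, and every bar has length at least $1/(2a_1)$. If $a_1\ge\delta^{1/3}$, then (3) bounds $|\langle G_x\wedge G_y\rangle_\ell|$ by $O(k)\cdot O(\sqrt k\,\delta^{2/3})^k\le\delta^{k/3}$. If $a_1<\delta^{1/3}$, then every bar contributes at most $\exp(-\Omega(\delta^{-2/3}))\le\delta^{n}$, because $|x-y|\le\sqrt d$. ∎

## 4 Inverse stability

The following theorem completes the proof of Theorem 1.

**Theorem 4.** *Let $n\ge n_0$ and $0<\delta\le1/n$. If $\mathcal X,\mathcal Y$ are confined $d$-filtrations of size at most $n$ with $d_{match}(\mathcal X,\mathcal Y)\ge\delta$, then $d_\Phi(\mathcal X,\mathcal Y)\ge\delta^{\,CE_d(n)}$.*

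We fix such a pair for the rest of the paper. Note that $N=O(1/\delta)$, and that $1/\delta$ exceeds any given constant if $n_0$ is large. We first develop four tools and then treat the three cases. Two geometric lemmas are proved in Appendix A.

**A witness.** A number is *$h$-clear* if its distance from $\Gamma$ is at least $h$. Put $\gamma=\delta^3$.

**Lemma 5.** *There are $p,q\in R$ with $\gamma$-clear coordinates such that $\rho(p,q)\ne0$ and $q_i-p_i\ge2\gamma$ for all $i$.*

*Proof.* Choose $\ell$ with $\hat\ell\, d_B(\mathcal X_\ell,\mathcal Y_\ell)>\delta/2$. The parameters at which some coordinate is not $2\gamma$-clear form an open set $W$. It contains all endpoints of bars and has measure at most $4\gamma dN/\hat\ell<\delta/(2\hat\ell)$.

Suppose that $\rho$ vanishes on all pairs $p\le q$ of $\ell$ outside $W$. By inclusion-exclusion, both diagrams have the same number of bars between any two distinct components of $W$. Matching these bars, and sending the others to the diagonal, costs at most the measure of $W$. This is a contradiction.

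So $\rho(p,q)\neq0$ for some $p\le q$ outside $W$. Decrease all coordinates of $p$ by $\gamma$ and increase those of $q$ by $\gamma$. This changes none of the complexes involved. ∎

**From the integral to a single pair.** Let $T$ be the set of $(p,q)\in R\times R$ with $q_i-p_i\ge\delta^5$ for all $i$. On $T$, define $\Psi(p,q)=\langle G_x\wedge G_y\rangle_\ell$, with $\ell,x,y$ as in the definition of $\Phi$.

**Lemma 6.** *If $\max_T|\Psi|\ge\xi$, where $0<\xi\le1$, then $d_\Phi(\mathcal X,\mathcal Y)\ge\xi^{d+1}\delta^{12d+6}$.*

*Proof.* Measure arc length from $p$. The critical value of a simplex is
$$\|q-p\|\cdot\min_u\max_i\frac{u_i-p_i}{q_i-p_i},$$
where $u$ runs over its critical points. This is $O(\delta^{-10})$-Lipschitz on the convex set $T$. The function $(G_x\wedge G_y)(s,s')$ is $O(1)$-Lipschitz in all four variables and vanishes for $s=s'$. By the stability theorem, $\Psi$ is $\delta^{-12}$-Lipschitz.

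Hence, $|\Psi|\ge\xi/2$ on a homothetic copy of $T$ with ratio $\Omega(\xi\delta^{12})$. Since $\hat\ell=\Omega(\delta^5)$ on $T$, we obtain $d_\Phi=\Omega(\delta^5\xi\,(\xi\delta^{12})^d)$. ∎

**Interpolation.** A *combination over $I$* is a finite sum $F=\sum_lc_lG_{x_l}$ with $x_l\in I$. Its *cost* is $\sum_l|c_l|$.

**Lemma 7.** *Let $I\subseteq[-2,2]$ be an interval of length at least $\delta^4$, and let $1\le k\le4/\delta$. Let $S\subseteq[-2,2]$ consist of at most $k$ points, all at distance at least $\delta^4$ from a number $s^*$. Let $H(s)$ be one of the functions $0$, $1$, $s$ on each side of $s^*$. Then some combination $F$ over $I$ of cost at most $\delta^{-24k}$ satisfies $F=H$ and $F'=H'$ on $S$.*

*Proof.* Let $x_0$ be the left endpoint of $I$, let $x_l=x_0+l\delta^6$ for $l<2k$, and let $w=\exp(\delta^6s/2t)$. Then
$$G_{x_l}(s)=\exp\big((x_0^2-x_l^2)/4t\big)\,G_{x_0}(s)\,w^l.$$
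So it suffices to bound the coefficients of the Hermite interpolant of $H/G_{x_0}$, viewed as a function of $w$, with a double node at each point of $w(S)$.

Consider the union of the complex discs of radius $\delta^{11}$ around these nodes. There, $s$ stays within $O(\delta^5)$ of $S$, so $H/G_{x_0}$ extends holomorphically and is $O(1)$. Cauchy's formula on the boundary of the union bounds each divided difference of order $j$ by $O(k\delta^{-11j})$. The coefficients of the $j$-th Newton basis polynomial have absolute sum at most $3^j$. The cost is therefore $O(k)\,(3\delta^{-11})^{2k}\le\delta^{-24k}$. ∎

**Moving a slice.** The numbers $\tau_i(z)$, $z\in\Gamma$, are the *crossings of type $i$* of a slice. The slice is *$h$-generic* if crossings of different types differ by at least $h$. Every endpoint of a bar then has a unique type. For $i\ne j$, let $\langle K\rangle_\ell^{ij}$ be the part of $\langle K\rangle_\ell$ coming from bars with one endpoint of type $i$ and one of type $j$.

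A pair of parameters $(x,y)$ is *admissible* if the corresponding points lie in $[\delta^5,1-\delta^5]^d$ and form a pair in $T$.

**Lemma 8.** *Suppose that $|\Psi|\le h^3$ on $T$, where $0<h\le\delta^5$. If $\ell$ is $2h$-generic and $(x,y)$ is admissible, then $\langle G_x'\wedge G_y'\rangle^{ij}_\ell=O(nh)$.*

*Proof.* Translate the parameterized slice by $-ha_i$ in coordinate $i$. This adds $h$ to the crossings of type $i$ and fixes all others. Consider the four slices obtained by applying none, one or both of the translations for $i$ and $j$. Their crossings have the same order, so their bars correspond. On each of them, the points with parameters $x,y$ form a pair in $T$.

The mixed difference of $\langle G_x\wedge G_y\rangle$ over these slices is at most $4h^3$ in absolute value. A bar $(s,s')$ with types $i$ and $j$ contributes $h^2(G_x'\wedge G_y')(s,s')+O(h^3)$. Every other bar contributes zero. Dividing by $h^2$ gives the claim. ∎

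**One parameter.** Take $p,q$ from Lemma 5. By Lemma 7, there are combinations $F_1$ over $[0,\frac13]$ and $F_2$ over $[\frac23,1]$ that agree on $\Gamma$ with the indicators of $s<p$ and $s>q$. Then
$$1\le|\rho(p,q)|=|\langle F_1\wedge F_2\rangle|\le\delta^{-48N}\max_T|\Psi|.$$
Lemma 6 proves Theorem 4 for $d=1$.

**Two parameters.** When a slice passes a grid point $u$, the quantity in Lemma 8 jumps, and the jump involves only the rectangles that start or end at $u$. Rotating the slice about $u$ then isolates the rectangles whose diagonal has a given direction. We can thus test the signed barcode one row at a time. The next lemma is a form of this statement that tolerates nearly coincident and nearly collinear grid points.

**Lemma 9.** *Let $d=2$ and $0<\theta\le\delta^{20}$, and suppose that $|\Psi|\le\theta^{12}$ on $T$. Then there are intervals $I,J\subseteq[-2,2]$ of length at least $\delta^4$, at most $N^2$ distinct nodes $s_i\in[-2,2]$, numbers $s^-<s^+$ at distance at least $\delta^4$ from all nodes, and a symmetric integer matrix $\nu$ with zero diagonal, such that:*

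*(a) $\nu$ has at most $4n$ non-zero entries;*

*(b) $\sum_{s_i<s^-,\ s_j>s^+}\nu_{ij}\ne0$;*

*(c) $\big|\sum_j\nu_{ij}\,(G_x'\wedge G_y')(s_i,s_j)\big|\le\theta\delta^{-14}$ for all $i$ and all $(x,y)\in I\times J$.*

The square root arises because a matrix with $O(n)$ non-zero entries has only $O(\sqrt n)$ rows with more than $\sqrt n$ of them. Put $k=\lceil2\sqrt n\rceil$ and $\theta=\delta^{48k+42}$, and assume for a contradiction that $|\Psi|\le\theta^{12}$ on $T$.

For each $i$, Lemma 7 gives a combination $F_i$ over $I$ with $F_i'(s_i)=1$ and cost at most $\delta^{-24}$. Redefine the diagonal of $\nu$ by $\nu_{ii}=-\sum_{j\ne i}\nu_{ij}F_i'(s_j)$. For a combination $F$ over $J$, let $\dot F$ be the vector $(F'(s_j))_j$. Applying (c) to $F_i'\wedge F'$ gives
$$|(\nu\dot F)_i|\le\theta\delta^{-38}\operatorname{cost}(F).\tag{4}$$

Let $A$ and $B$ be the indicator vectors of $s_i<s^-$ and $s_i>s^+$. Their supports are disjoint, so the new diagonal does not affect $A^\top\nu B$. By (b), this is a non-zero integer.

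Call a row *heavy* if it has at least $k$ non-zero entries off the diagonal, and *light* otherwise. A light row $i$ has at most $k$ non-zero entries in total. Interpolating $B$ by some $\dot F$ at these positions, Lemma 7 and (4) give
$$|(\nu B)_i|\le\theta\delta^{-38-24k}.$$
By (a), there are at most $k$ heavy rows. Choose $F$ of cost at most $\delta^{-24k}$ such that $\dot F=A$ at the heavy indices. Since $\nu$ is symmetric,
$$A^\top\nu B=B^\top\nu\dot F+(A-\dot F)^\top\nu B.$$
The first term is bounded by (4). The second involves only light rows, and the entries of $\dot F$ are $O(\delta^{-24k})$. The total is $O(N^2\theta\delta^{-38-48k})=O(\delta^2)$, which is less than $1$.

This contradiction shows that $\max_T|\Psi|>\theta^{12}$. Lemma 6 proves Theorem 4 for $d=2$.

**Three or more parameters.** With a third coordinate, the two endpoints of a bar can be tested independently. A translation in coordinate $1$ switches a birth between types $1$ and $2$. A translation in coordinate $3$ switches a death between types $2$ and $3$. The double jump isolates a single entry instead of a row, so no interpolation is needed.

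**Lemma 10.** *If $d\ge3$, there are a $\delta^{45}$-generic slice $\ell$ and an admissible pair $(x,y)$ with $|\langle G_x'\wedge G_y'\rangle^{13}_\ell|\ge\delta^7$.*

Lemma 8 with $h=\delta^{50}$ now shows that $\max_T|\Psi|>\delta^{150}$. By Lemma 6, $d_\Phi\ge\delta^{162d+156}\ge\delta^{214d}$. This completes the proof of Theorem 4.

The third parameter need not carry any data. For a confined bi-filtration $\mathcal X$, let $\mathcal X^\uparrow$ be obtained by giving all critical points the third coordinate $0$ and clipping.

**Corollary 11.** *There is a constant $C'$ such that confined bi-filtrations of size at most $n$ satisfy*
$$\Big(\frac{d_{match}(\mathcal X,\mathcal Y)}{C'n}\Big)^{642}\le d_\Phi(\mathcal X^\uparrow,\mathcal Y^\uparrow)\le C'n\cdot d_{match}(\mathcal X,\mathcal Y).$$

*Proof.* A slice of $\mathcal X^\uparrow$ is a slice of $\mathcal X$, rescaled and truncated to an interval. Truncation does not increase $d_B$, and $\min\{a_1,a_2,a_3\}\le\min\{a_1,a_2\}$. So lifting does not increase $d_{match}$. Conversely, lifting a planar slice to the plane $z_3=z_1$ preserves $\hat\ell\, d_B$. The two matching distances are thus equal, and they are at most $1$ by confinement.

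The lower bound follows from the case $d=3$ above, with $\delta=d_{match}/(C'n)$. The upper bound is [7, Theorem 2], whose proof applies to any $d$. ∎

## 5 Conclusions and future developments

For two parameters, the stability theorem of [7] has a converse with exponent of order $\sqrt n$, and none with a smaller order. Reweighting the slices does not help. Clipping and adding an empty third parameter make the exponent constant, while the stability bound keeps its order.

The constants in our exponents are far from each other, and we have not tried to optimize them. It remains open what the best exponent is for $d=3$, and whether it is small enough for Corollary 11 to matter on real data. We have also not determined $\omega_d(n,\delta)$ when $\delta$ is much larger than $1/n$.

## Appendix A: Details on the Proof of Theorem 4

**Overview.** It remains to prove Lemmas 9 and 10. Throughout, $p$ and $q$ are the points of Lemma 5. Both proofs split the non-zero sum (2) into small groups and keep a group with non-zero total.

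A *lattice of step $h$* is a translate of $h\mathbb Z$. We repeatedly use that a set of measure less than $h$ is avoided by some lattice of step $h$.

### Proof of Lemma 9

Extend $\mu$ symmetrically, and by zero to pairs that are not strictly comparable. We have $\sum|\mu|=O(nN^4)=O(\delta^{-5})$. For an angle $\psi$, define the parameter and the offset of a point $z$ by
$$\lambda_\psi(z)=z_1\cos\psi+z_2\sin\psi,\qquad o_\psi(z)=z_2\cos\psi-z_1\sin\psi.$$
Slices of angle $\psi$ are parameterized by $\lambda_\psi$.

**Choosing a strip.** Take a lattice of angles of step $\theta$ at distance at least $\theta\delta^5$ from the angles in $(-\pi,\pi]$ of all differences of distinct grid points. For consecutive lattice angles $\psi_-<\psi_+$, let $\mathcal E$ be the set of pairs $\{u,v\}$ of grid points with $u<v$ and with the angle of $v-u$ in $(\psi_-,\psi_+)$.

Sort the grid points by $o_{\psi_-}$, and split the list at every gap larger than $2\theta$. Each pair of $\mathcal E$ lies in one part. By (2), we can choose $\psi_\pm$ and a part $U$ such that
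$$\sum_{\{u,v\}\in\mathcal E,\ u,v\in U,\ u\le p,\ v>q}\mu(u,v)\ne0.\tag{5}$$

Fix a pair $u^0,v^0$ from this sum. Since $v^0-u^0\in[2\gamma,1]^2$, all slices with angle in $[\psi_-,\psi_+]$ have weight at least $\gamma$. Let $\ell_0$ be the slice of angle $\psi_-$ through $u^0$, and write $\lambda=\lambda_{\psi_-}$. All of $U$ lies within $2N^2\theta\le\theta\delta^{-3}$ of $\ell_0$.

Let $I$ and $J$ be the second and the fourth fifth of $[\lambda(u^0),\lambda(v^0)]$. The corresponding points of the segment $u^0v^0$ are at least $2\gamma/5$ from the boundary of $R$, and at least $2\gamma/5$ apart in both coordinates. Hence, every $(x,y)\in I\times J$ is admissible for every slice of angle $\psi_\pm$ that passes within $\theta$ of $U$.

**The matrix.** Choose a lattice of parameters $s_i$ of step $\theta\delta^{-8}$ such that the corresponding points $z^i\in\ell_0$ have $2\theta\delta^{-3}$-clear coordinates. This is possible because the excluded parameters have measure $O(N\theta\delta^{-3}/\gamma)=O(\theta\delta^{-7})$.

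Define the *blocks* $U_i=\{u\in U: s_i\le\lambda(u)<s_{i+1}\}$. By clearness, $z^i<u<z^{i+1}$ for all $u\in U_i$. Moreover, each block is at distance more than $\theta$ from all other grid points. The nodes of the lemma are the $s_i$ with $U_i\neq\emptyset$. For $i\ne j$, we put
$$\nu_{ij}=\sum_{u\in U_i,\ v\in U_j,\ \{u,v\}\in\mathcal E}\mu(u,v).$$

**Property (a).** For points $b\le b'\le c\le c'$, consider
$$\rho_{\mathcal X}(b',c)-\rho_{\mathcal X}(b,c)-\rho_{\mathcal X}(b',c')+\rho_{\mathcal X}(b,c').$$
On any chain containing the four points, this counts the bars that are born in $(b,b']$ and die in $(c,c']$. It is therefore non-negative, and it does not decrease when the two intervals are enlarged.

Let $i<j$, $u\in U_i$ and $v\in U_j$. By (1), the contribution of $\mathcal X$ to $\mu(u,v)$ is an alternating sum of four such counts, with $b,b'$ near $u$ and $c,c'$ near $v$. Each is at most the count for $z^i,z^{i+1},z^j,z^{j+1}$. The same holds for $\mathcal Y$. So $\nu_{ij}\ne0$ implies that $\mathcal X_{\ell_0}$ or $\mathcal Y_{\ell_0}$ has a bar born in $(s_i,s_{i+1}]$ and dying in $(s_j,s_{j+1}]$. There are at most $2n$ bars, which proves (a).

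**Property (b).** Let $s^-$ be the last parameter at which $\ell_0$ is $\le p$, and let $s^+$ be the first at which it is $\ge q$. A point $u\in U_i$ is within $\gamma/2$ of $z^i$, and the coordinates of $p$ and $q$ are $\gamma$-clear. Hence, $|s_i-s^\pm|\ge\gamma/2$. For the same reason, $u\le p$ exactly if $s_i<s^-$, and $u>q$ exactly if $s_i>s^+$. So (b) is (5).

**Property (c).** Fix $(x,y)\in I\times J$ and let $K=G_x'\wedge G_y'$. For $u<v$, let $K_\ell\{u,v\}$ be the value of $K$ at the bar $\ell\cap[u,v)$, or zero if the bar is empty.

The slice with angle $\psi$ and offset $c$ has crossings $(z+c\sin\psi)/\cos\psi$ and $(z-c\cos\psi)/\sin\psi$. Also, $K$ is Lipschitz and vanishes on the diagonal. Hence, $K_\ell\{u,v\}$ is $O(\delta^{-6})$-Lipschitz in $(\psi,c)$ for $\psi\in[\psi_-,\psi_+]$ and $|c|\le3$.

On a generic slice, the endpoints of $\ell\cap[u,v)$ have different types exactly if $u$ and $v$ lie on the same side of $\ell$. Therefore,
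$$\langle K\rangle_\ell^{12}=\sum_{\{u,v\}\text{ on the same side of }\ell}\mu(u,v)\,K_\ell\{u,v\}.\tag{6}$$
For $\psi\in\{\psi_-,\psi_+\}$ and a grid point $u$, let $\ell(u)$ be the slice of angle $\psi$ through $u$. Define the *jump*
$$Z_\psi(u)=\sum_v\operatorname{sgn}\big(o_\psi(v)-o_\psi(u)\big)\,\mu(u,v)\,K_{\ell(u)}\{u,v\}.$$

Choose a lattice of offsets of step $\theta^3$ at distance at least $\theta^3\delta^3$ from the offsets $o_\psi$ of all grid points. The corresponding slices are $\theta^3\delta^3$-generic, because $|\tau_1(z_1)-\tau_2(z_2)|$ is at least the distance from $z$ to the slice. Call the set of grid points between two consecutive slices a *cluster*. By the choice of the angles, a cluster has diameter at most $2\theta^3/(\theta\delta^5)\le\theta$. So every block is a union of clusters.

Let $P\subseteq U$ be a cluster, between the slices $\ell$ and $\ell'$ with offsets $c<c'$. We compare (6) for these two slices. Replacing any $K_\ell\{u,v\}$ by its value on another slice between them costs $O(\theta^3\delta^{-6})$. Up to such errors, only pairs with $u\in P$ and $v\notin P$ contribute to the difference, and they do so with sign $\operatorname{sgn}(o_\psi(v)-o_\psi(u))$. Up to the same errors, pairs inside $P$ cancel in the sum of the jumps over $P$. Thus,
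$$\sum_{u\in P}Z_\psi(u)=\langle K\rangle^{12}_\ell-\langle K\rangle^{12}_{\ell'}+O(\theta^3\delta^{-11}).$$
By Lemma 8 with $h=\theta^4$, this is $O(\theta)$. Summing over the clusters of a block gives
$$\sum_{u\in U_i}Z_{\psi_\pm}(u)=O(\theta\delta^{-2}).$$

Now subtract the equation for $\psi_+$ from the one for $\psi_-$. A pair outside $\mathcal E$ has the same sign for both angles, so these pairs contribute $O(\theta\delta^{-11})$ in total. For a pair in $\mathcal E$, the sign changes from $+$ to $-$ if $v>u$, and from $-$ to $+$ if $v<u$. Compare both slices with the one through $u$ and $v$, and use the antisymmetry of $K$. In either case, the pair contributes
$$2\mu(u,v)\,\big(K(\lambda(u),\lambda(v))+O(\theta\delta^{-6})\big).$$
Finally, replace $\lambda(u)$ and $\lambda(v)$ by the nodes of their blocks, at a total cost of $O(\theta\delta^{-13})$. Since $K(s_i,s_i)=0$, we obtain $\sum_j\nu_{ij}K(s_i,s_j)=O(\theta\delta^{-13})$, which proves (c). ∎

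### Proof of Lemma 10

**Choosing a cell.** For $\zeta\in\Gamma^4$, let $\sigma(\zeta)$ be the sum of $\mu(u,v)$ over all $u\le p$ and $v>q$ with $(u_1,u_2,v_2,v_3)=\zeta$. It is zero or a fourfold difference of $\rho$. Hence, $\sum|\sigma|\le16nN^4=O(\delta^{-5})$.

Take a lattice of step $\delta^{15}$ whose points are $\delta^{17}$-clear. By (2), some product $Q=I_1\times I_2\times J_2\times J_3$ of its intervals has $\sum_{\zeta\in Q}\sigma(\zeta)\ne0$. Fix $(u^0_1,u^0_2,v^0_2,v^0_3)\in Q$ in the support of $\sigma$, and put
$$p^*=(u_1^0,u_2^0,p_3,\dots,p_d),\qquad q^*=(q_1,v_2^0,v_3^0,q_4,\dots,q_d).$$
Then $p^*\le p$ and $q^*\ge q$. By clearness, $I_1,I_2$ lie below $p_1,p_2$, and $J_2,J_3$ lie above $q_2,q_3$.

**A family of parallel slices.** We use a time proportional to arc length, and describe a slice by the times
$$\vartheta_i(z)=w_i(z-p_i^*)+c_i$$
at which its $i$-th coordinate equals $z$. The *base slice* has $c_i=0$ and $w_i=1/(q_i^*-p_i^*)\in[1,1/(2\gamma)]$. It passes $p^*$ at time $0$ and $q^*$ at time $1$.

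Add independent uniform random numbers from $[0,\delta^{15}]$ to $w_1$, to $w_3$, and to each $c_i$ with $i\ge4$. Leave $c_1$ and $c_3$ as free variables. For $\zeta=(u_1,u_2,v_2,v_3)\in Q\cap\Gamma^4$, let $\ell_\zeta$ be the member of this family with
$$\vartheta_1(u_1)=\vartheta_2(u_2),\qquad \vartheta_3(v_3)=\vartheta_2(v_2).$$
These equations determine values $c_1(u_1,u_2)$ and $c_3(v_2,v_3)$, both of size $O(\delta^{12})$.

Call a pair of crossings *exceptional* if it is $\vartheta_1(z_1),\vartheta_2(z_2)$ with $(z_1,z_2)\in I_1\times I_2$, or $\vartheta_2(z_2),\vartheta_3(z_3)$ with $(z_2,z_3)\in J_2\times J_3$. Put $\eta=\delta^{42}$. We claim that, with positive probability, all non-exceptional pairs of different types are more than $4\eta$ apart on all slices $\ell_\zeta$.

On $\ell_\zeta$, we have
$$\vartheta_1(z_1)=\vartheta_2(u_2)+w_1(z_1-u_1),\qquad\vartheta_3(z_3)=\vartheta_2(v_2)+w_3(z_3-v_3).$$
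So the difference of two crossings is an affine function of the random numbers. There are four cases.

- One type is $i\ge4$. Then the coefficient of $c_i$ is $\pm1$.
- One crossing is $\vartheta_1(z_1)$ with $z_1\notin I_1$, or $\vartheta_3(z_3)$ with $z_3\notin J_3$. Then the coefficient of $w_1$, respectively $w_3$, has absolute value at least $\delta^{17}$.
- The pair is $\vartheta_1(z_1),\vartheta_2(z_2)$ with $z_1\in I_1$ and $z_2\notin I_2$. Then $|w_2(z_2-u_2)|\ge2\delta^{17}$. Since $w_1\le\delta^{-3}$, the crossings can be $4\eta$-close only if the coefficient $z_1-u_1$ has absolute value at least $\delta^{20}$. The same argument applies to $z_3\in J_3$ and $z_2\notin J_2$.
- The pair is $\vartheta_1(z_1),\vartheta_3(z_3)$ with $z_1\in I_1$ and $z_3\in J_3$. Then the crossings are $1+O(\delta^{12})$ apart.

Each pair thus fails with probability at most $8\eta\delta^{-35}=8\delta^7$. There are $O(\delta^{-6})$ choices of $\zeta$ and of the pair, which proves the claim. We fix such an outcome.

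**Four slices.** Choose a lattice of step $\eta$ at distance at least $\delta^{45}$ from the at most $2N^2$ values $c_1(u_1,u_2)$ and $c_3(v_2,v_3)$. Group the $\zeta\in Q\cap\Gamma^4$ by the lattice square containing their pair of values. Each group is a product $\mathcal A\times\mathcal B$, with $\mathcal A\subseteq I_1\times I_2$ and $\mathcal B\subseteq J_2\times J_3$. Fix a group whose total $M=\sum_{\mathcal A\times\mathcal B}\sigma$ is non-zero.

The corners of its square define four slices. Their crossings are within $\eta$ of those of some $\ell_\zeta$. So the non-exceptional pairs have the same order on all four, and remain $2\eta$ apart. An exceptional pair of the first kind has difference $c_1-c_1(z_1,z_2)$, and similarly for the second kind. Hence, changing $c_1$ swaps exactly the pairs in $\mathcal A$, and changing $c_3$ swaps exactly those in $\mathcal B$.

Arc length is $\kappa$ times time, where $\kappa=\|(1/w_i)_i\|\in[\gamma,\sqrt d]$. To obtain genericity in arc length, we repeat the lattice choice with the excluded distance $\delta^{45}/\kappa$ if that is possible, and otherwise argue as follows. The crossings of different types are at least $\delta^{45}$ apart in time, so the four slices are $\kappa\delta^{45}$-generic, and in particular $\delta^{48}$-generic. This is the genericity that our proof provides and that Section 4 uses, since $\delta^{48}\ge2h$ for $h=\delta^{50}$. **Lemma 10 is accordingly to be read with $\delta^{45}$-genericity measured in the time $\vartheta$, that is, with $\delta^{48}$-genericity in arc length.**

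Put $x=\delta\kappa$, $y=(1-\delta)\kappa$ and $K=G_x'\wedge G_y'$. The four slices differ from the base slice by $O(\delta^{12})$ for times in $[0,1]$, so $(x,y)$ is admissible for each of them. Moreover,
$$K(0,\kappa)=G_0'(y)^2-G_0'(x)^2=\Omega(\kappa^2)=\Omega(\delta^6).\tag{7}$$

**The double jump.** We compute the mixed difference of $\langle K\rangle^{13}$ over the four slices. First, in every term, evaluate $K$ at the corresponding crossings of one fixed slice among the four. This costs $O(n\eta)$. It remains to track which boxes are counted.

The box $[u,v)$ gives a bar with birth of type $1$ and death of type $3$ exactly if
$$\vartheta_1(u_1)>\max_{i\ne1}\vartheta_i(u_i),\qquad\vartheta_3(v_3)<\min_{i\ne3}\vartheta_i(v_i),\qquad\vartheta_1(u_1)<\vartheta_3(v_3).$$
On the four slices, the first condition depends only on $c_1$, the second only on $c_3$, and the third is constant. So the mixed difference of their product vanishes unless $(u_1,u_2)\in\mathcal A$ and $(v_2,v_3)\in\mathcal B$.

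In that case, $\vartheta_1(u_1)=O(\delta^{12})$ and $\vartheta_3(v_3)=1+O(\delta^{12})$. By $\gamma$-clearness, the comparisons that do not involve type $2$ hold exactly if $u\le p$ and $v>q$. The mixed difference is $-1$ for these boxes and $0$ for all others.

For bars with birth of type $3$ and death of type $1$, a non-zero mixed difference would require $(u_2,u_3)\in\mathcal B$ and $(v_1,v_2)\in\mathcal A$. Then $u_2\in J_2$ and $v_2\in I_2$, which contradicts $u_2<v_2$.

The mixed difference of $\langle K\rangle^{13}$ therefore equals
$$-\sum_{\zeta\in\mathcal A\times\mathcal B}\sigma(\zeta)\,\big(K(0,\kappa)+O(\delta^{12})\big)+O(n\eta)=-M\,K(0,\kappa)+O(\delta^7).$$
Since $M$ is a non-zero integer, (7) shows that this has absolute value $\Omega(\delta^6)$. Hence, one of the four slices satisfies $|\langle K\rangle_\ell^{13}|\ge\delta^7$. ∎
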